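# Sampling via Stochastic Interpolants: Sharp Error Bounds for Flow ODEs with Any Number of Monte Carlo Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler scheme for the probability flow ODE of a linear stochastic interpolant, with the velocity estimated from $n$ approximate samples of the denoising density. For targets $X_1=Y+\sigma\Xi$ in $\mathbb R^d$, with $|Y|\le R$ and $\Xi$ standard Gaussian, Duan et al. proved a Wasserstein bound for this scheme. It requires a late starting time and early stopping, and it contains an exponential Grönwall factor and a variance term that forces $n\to\infty$. We remove all four restrictions. For every $n$ and every starting time, $M$ suitably placed steps have total variation error of order $(\sqrt d+\mathsf I(Y;X_1))\log(2+R/\sigma)/M$, plus the errors of the initialization and the inner samplers. Here $\mathsf I$ is mutual information. In Wasserstein distance, for fixed $R$ and $\sigma$, the number of steps drops from order $d/\varepsilon^2$ to the optimal order $\sqrt d/\varepsilon$. We also treat arbitrary targets with a finite second moment and prove matching lower bounds.

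## 1 Introduction

Multimodal densities known up to normalization are hard to sample with local Markov chains. One remedy is to connect the target to a Gaussian by a stochastic interpolant [2] and to transport particles along this path. The velocity of the transport is a conditional expectation under a denoising density, so it can be estimated during the run by Langevin Monte Carlo. This was done for reverse diffusions in [10, 12], and for the probability flow ODE by Duan, Jiao, Steidl, Wald, Yang and Zhang [8].

The main theorem of [8] concerns targets $X_1=Y+\sigma\Xi$ with $|Y|\le R$. For the Euler scheme with step size $h$ on $[T_0,T_{\rm end}]$, it bounds the squared Wasserstein error by a multiple of

$$
\frac{d(1-T_{\rm end})^2}{T_{\rm end}^2}+\frac{e^{2G_0(T_{\rm end}-T_0)}}{T_{\rm end}^2}\Big(\kappa_0^2+\frac{H_0^2(d+R^2+1)h^2}{T_0^4(1-T_{\rm end})^2}+\frac{(T_{\rm end}-T_0)^2\delta_0^2}{(1-T_0)(1-T_{\rm end})}\Big).\tag{1.1}
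$$

The constants $G_0,H_0$ depend on $R$ and $\sigma$, $\kappa_0$ is the initialization error, and $\delta_0^2$ is the mean squared error of the estimated denoiser. The theorem needs $T^*<T_0<T_{\rm end}<1$, where $T^*$ is a time after which the denoising density is strongly log-concave. For fixed $R,\sigma,T_0$, making (1.1) of order $\varepsilon^2$ takes order $d/\varepsilon^2$ steps and order $d^{3/2}/\varepsilon^3$ samples per velocity estimate. In one experiment of [8], $T^*\approx0.994$, while the method is run from $T_0=0.2$.

More is known for the deterministic scheme, which is the DDIM sampler [17]. Beyler and Bach [4] give Wasserstein bounds for Gaussian convolutions without early stopping, with a factor $e^{R^2/(2\sigma^2)}$. Total variation rates of order $d/M$ up to logarithms were proved in [13], and $d$ was replaced by an intrinsic dimension in [14, 18]. These total variation bounds need a differentiable estimator whose Jacobian error is small, and a Monte Carlo average drawn afresh at each state is not of this kind. Wasserstein guarantees for DDIM with randomized scores are studied in [21], and a dimension-free analysis of a different ODE solver is given in [9]. For reverse diffusion samplers, bounds in terms of mutual information appear in [1, 16].

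In this work we compare densities directly and treat the Monte Carlo noise as part of the transition kernel. It is known that a single exact denoising sample preserves the marginals of the interpolant [6, 17]. Averaging two or more samples destroys this property. We show that the resulting error is of second order in the step size, with a constant independent of $n$.

Two ingredients are adapted from earlier work: tracking a density ratio and a Jacobian along a deterministic step [13, 14], and summing local errors through the minimum mean squared error [1, 3, 16]. The new part is the comparison for the random step.

### 1.1 Contributions

(i) For the scheme of [8] we prove bounds in total variation, Kullback–Leibler divergence and Wasserstein distance. They hold for every $n\ge1$, every $T_0\in[0,1)$ and $T_{\rm end}=1$, with no Grönwall factor and no Monte Carlo variance term (Theorem 6.4).

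(ii) With early stopping, we extend the total variation bound to all targets with a finite second moment. The dimension then enters only through a mutual information and the total variance (Theorem 6.5).

(iii) We show that the terms $\sqrt d/M$ and $\mathsf I/M$ are attained for each $n\ge2$, and that the dependence on the accuracy of the inner samplers is also attained (Theorem 7.1).

### 1.2 Organization

Section 2 lists the known results that we use. Sections 3–5 describe the interpolant, the velocity estimator and the discrete flow. Section 6 contains the upper bounds and Section 7 the lower bounds. Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We write $p_X$ for the law or density of $X$, $\gamma$ for the standard Gaussian density, and $\Xi$ for a standard Gaussian vector independent of the other variables. We use $\mathrm{TV}(q,p)=\int(q-p)_+$ and $\mathrm{KL}(q,p)=\int q\log(q/p)$. The letter $c$ and the symbol $\lesssim$ denote absolute constants. In particular, these never depend on $n$, $d$, $R$ or $\sigma$.

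A density $p$ satisfies a log-Sobolev inequality with constant $C_{\rm LSI}$ if $\mathrm{Ent}_p(f^2)\le2C_{\rm LSI}\,\mathbb E_p|\nabla f|^2$ for all smooth $f$.

**Theorem 2.1** (Known results).

(i) [5, Corollary 1] If $|Y|\le R$, then the law of $Y+\sigma\Xi$ has $C_{\rm LSI}\le6(4R^2+\sigma^2)e^{4R^2/\sigma^2}$.

(ii) [15] A log-Sobolev inequality for $p$ implies $W_2^2(q,p)\le2C_{\rm LSI}\mathrm{KL}(q,p)$ for all $q$. For $p=\mathcal N(y,\sigma^2I_d)$ one may take $C_{\rm LSI}=\sigma^2$.

(iii) [19, Theorem 1] Suppose in addition that $\nabla\log p$ is $L$-Lipschitz. The law $q_K$ of Langevin Monte Carlo after $K$ steps of size $h\le1/(4L^2C_{\rm LSI})$ satisfies
$$\mathrm{KL}(q_K,p)\le e^{-hK/C_{\rm LSI}}\mathrm{KL}(q_0,p)+8hdL^2C_{\rm LSI}.$$

(iv) [11] Let $\mathbb E|Y|^2<\infty$ and $\mathrm{mmse}(s)=\mathbb E|Y-\mathbb E[Y\mid sY+\Xi]|^2$. Then $\mathrm{mmse}$ is nonincreasing, and $\mathsf I(Y;SY+\Xi)=\int_0^Ss\,\mathrm{mmse}(s)\,ds$ for all $S\ge0$.

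## 3 Sampling via Stochastic Interpolants

Let $X_0\sim\gamma$ be independent of the target $X_1$, and put $X_t=tX_1+(1-t)X_0$. The probability flow ODE has velocity
$$u(t,x)=\frac{\mathbb E[X_1\mid X_t=x]-x}{1-t}.$$
The standing hypothesis of [8] is the following.

**Assumption 1.** $X_1=Y+\sigma\Xi$ with $|Y|\le R$ and $\sigma\in(0,1)$.

Under Assumption 1 we set $\rho=R/\sigma$, $\bar\rho=1+\rho$ and $\zeta_t^2=\sigma^2t^2+(1-t)^2$. We measure time by the angle $\theta(t)\in[0,\pi/2]$ given by
$$\sin\theta(t)=\sigma t/\zeta_t,\qquad\cos\theta(t)=(1-t)/\zeta_t.$$

Our estimates are stated for the following family. Given a law $\nu$ with a finite second moment and $s\ge0$, let
$$p_s(x)=\int\gamma(x-sy)\,\nu(dy),\qquad\pi_x(dy)=\frac{\gamma(x-sy)}{p_s(x)}\,\nu(dy).$$
Let $\mu(x)$ and $C(x)$ be the mean and covariance of $\pi_x$, with the dependence on $s$ suppressed. Differentiation under the integral gives
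$$\nabla\log p_s(x)=s\mu(x)-x,\qquad\nabla\mu=sC\succeq0.\tag{3.1}$$
Moreover, $\mathrm{mmse}(s)=\mathbb E_{p_s}\operatorname{tr}C$.

## 4 Velocity Field Estimators

Fix times $0\le T_0=t_0<\dots<t_M=T_{\rm end}\le1$. At time $t_m$, the estimator of [8] replaces the conditional expectation in $u$ by the average $\bar Z_m$ of $n$ *inner samples* $Z_m^1,\dots,Z_m^n$.

**Assumption 2.** Given the past, the inner samples at step $m$ are i.i.d. with a law $\hat p_{m,x}$ that depends only on $m$ and the current state $x$. For all $m$ and $x$,
$$\mathrm{KL}(\hat p_{m,x},\,p_{X_1|X_{t_m}=x})\le\delta^2.$$

This is a condition on each sample separately. It does not ask $\bar Z_m$ to be close to its mean. We now check that Langevin Monte Carlo meets it at all times.

**Lemma 4.1** (Denoising density). *Let Assumption 1 hold, and let $t\in[0,1)$, $\theta=\theta(t)$, $s=\sin\theta$ and $\nu=p_{Y/\sigma}$. Then $X_t/\zeta_t\sim p_s$. Given $X_t/\zeta_t=x$,*
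$$X_1/\sigma=x\sin\theta+G\cos\theta,\qquad G\overset{d}{=}Y'\cos\theta+\Xi,\quad Y'\sim\pi_x.\tag{4.1}$$

*Proof.* Write $X_1/\sigma=Y'+\Xi$. The vectors $W=\Xi\sin\theta+X_0\cos\theta$ and $W^\perp=\Xi\cos\theta-X_0\sin\theta$ are independent standard Gaussians, independent of $Y'$. We have $X_t/\zeta_t=Y'\sin\theta+W$. Now substitute $\Xi=(x-Y'\sin\theta)\sin\theta+W^\perp\cos\theta$. ∎

**Proposition 4.2** (Langevin inner samples). *Let Assumption 1 hold and let $\delta\in(0,1]$. Put $r=\rho\cos\theta(t)$, $L=1+r^2$ and $C_r=6(1+4r^2)e^{4r^2}$. Run Langevin Monte Carlo for the denoising density in the coordinate $G$ of (4.1), starting from $\gamma$, with step size $\delta^2/(16dL^2C_r)$. Then Assumption 2 holds at time $t$ after*
$$K=\big\lceil16\,dL^2C_r^2\,\delta^{-2}\log(1+r^2/\delta^2)\big\rceil$$
*steps.*

*Proof.* The law of $G$ is a standard Gaussian convolution of a law supported in the ball of radius $r$. It has $C_{\rm LSI}\le C_r$, and its score is $L$-Lipschitz by (3.1). Convexity gives $\mathrm{KL}(\gamma,p_G)\le r^2/2$. Each of the two terms in Theorem 2.1(iii) is then at most $\delta^2/2$. ∎

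The condition $t>T^*$ of [8] amounts to $r<1$. In that range $K\lesssim d\delta^{-2}\log(2/\delta)$.

## 5 Computation of Flow ODE

The Euler scheme of [8] is
$$\hat X_{m+1}=\frac{1-t_{m+1}}{1-t_m}\hat X_m+\frac{t_{m+1}-t_m}{1-t_m}\bar Z_m,\qquad0\le m<M.\tag{5.1}$$
It is well defined when $t_M=1$. We denote the initialization error by
$$\kappa^2=\mathrm{KL}(p_{\hat X_0},p_{X_{T_0}}).$$
For $T_0=0$ and $\hat X_0\sim\gamma$ we have $\kappa=0$. For $T_0>T^*$, the analysis of the Langevin initialization in [8] proceeds by bounding this divergence.

Let $\mathsf K_{s,h}$ be the Markov kernel
$$x\longmapsto x+\frac hn\sum_{i=1}^ny_i,\qquad y_1,\dots,y_n\ \text{i.i.d. with law }\pi_x.$$
For $n=1$ the pair $(x,y_1)$ has the law of $(sY'+\Xi,Y')$ with $Y'\sim\nu$ whenever $x\sim p_s$. Hence $p_s\mathsf K_{s,h}=p_{s+h}$ in this case.

**Lemma 5.1** (Rescaled forms of the scheme).

*(i) Let $\nu=p_{X_1}$ and $s_m=t_m/(1-t_m)<\infty$. Then $X_{t_m}/(1-t_m)\sim p_{s_m}$. With exact inner samples, $\hat X_m/(1-t_m)$ evolves by the kernels $\mathsf K_{s_m,s_{m+1}-s_m}$.*

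*(ii) Let Assumption 1 hold, and put $\theta_m=\theta(t_m)$, $\Delta_m=\theta_{m+1}-\theta_m$ and $x_m=\hat X_m/\zeta_{t_m}$. If $\bar G_m$ is the average of the inner samples in the coordinate $G$, then*
$$x_{m+1}=x_m\cos\Delta_m+\bar G_m\sin\Delta_m.\tag{5.2}$$
*Suppose the inner samples are exact and $\Delta_m<\pi/2$. Put $\nu=p_{Y/\sigma}$, $s_m=\sin\theta_m$ and $a_m=\cos\theta_m\tan\Delta_m$. Then the step (5.2) consists of $\mathsf K_{s_m,a_m}$ followed by the kernel*
$$\mathsf G_m:\ x\longmapsto x\cos\Delta_m+n^{-1/2}\,\Xi\sin\Delta_m.$$

*Proof.* For (i), divide (5.1) by $1-t_{m+1}$. For (ii), division by $\zeta_{t_{m+1}}$ gives
$$x_{m+1}\cos\theta_m=x_m\cos\theta_{m+1}+(\bar Z_m/\sigma)\sin\Delta_m.$$
Insert (4.1) and use $\cos\theta_{m+1}+\sin\theta_m\sin\Delta_m=\cos\theta_m\cos\Delta_m$. ∎

## 6 Non-Asymptotic Convergence Rates

We first bound the error of one step started from the exact marginal, and then state the global results. All proofs for this section are in Appendix B.

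### 6.1 Error bounds for one step

Let $\psi(\lambda)=\lambda-\log(1+\lambda)$, applied to matrices through their eigenvalues, and define
$$\mathcal E(s,h)=\mathbb E_{p_s}\Big[\tfrac12h^2\operatorname{tr}C+\operatorname{tr}\psi(hsC)\Big].$$

**Lemma 6.1** (One step in total variation). *For every $\nu$ with a finite second moment, all $s\ge0$ and $h>0$, and every $n\ge1$,*
$$\mathrm{TV}(p_s\mathsf K_{s,h},\,p_{s+h})\lesssim\mathcal E(s,h).$$

This is the central estimate. The random part of a step has size $h/\sqrt n$, but the error in law is of second order in $h$. No restriction on $h$ is needed.

**Lemma 6.2** (Summation). *Let $0\le s_0<\dots<s_M$ satisfy $h_m:=s_{m+1}-s_m\le\eta(s_m+\tau)$ with $\eta\in(0,1]$ and $\tau\ge0$. If $Y'\sim\nu$, then*
$$\sum_{m<M}\mathcal E(s_m,h_m)\le8\eta\,\mathsf I(Y';s_MY'+\Xi)+4\eta\tau^2\operatorname{tr}\operatorname{Cov}(Y').$$

**Lemma 6.3** (One step in Rényi divergence). *Let $\nu$ be supported in the centered ball of radius $\rho$. Let $s\le1$ and $\epsilon:=h^2\bar\rho^4\le1$. For every $n\ge1$, the ratio $r=(p_s\mathsf K_{s,h})/p_{s+h}$ satisfies $r\le1+c\epsilon$ and*
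$$\int r^\lambda p_{s+h}\le1+c\lambda^2\epsilon^2\qquad\text{for }2\le\lambda\le2/\epsilon.$$

### 6.2 Main results

**Theorem 6.4** (Gaussian convolutions). *Let Assumptions 1 and 2 hold. Let $n\ge1$ and $T_0\in[0,1)$ be arbitrary, and let $T_{\rm end}=1$. Suppose that, for some $\eta\le1/4$,*
$$\Delta_m\le\eta\,(\theta_m+1/\bar\rho),\qquad0\le m<M.\tag{6.1}$$

*(i) We have $\mathrm{TV}(p_{\hat X_M},p_{X_1})\lesssim E_1$, where*
$$E_1=\underbrace{\kappa}_{\text{initialization error}}+\underbrace{\eta\big(\sqrt d+\mathsf I(Y;X_1)\big)}_{\text{discretization error}}+\underbrace{\delta\sqrt{nM}}_{\text{inner sampling error}}.$$

*(ii) If moreover $\Delta:=\max_m\Delta_m\le1/(2\bar\rho^4)$, then*
$$\mathrm{KL}(p_{\hat X_M},p_{X_1})\lesssim E_2:=\kappa^2+(d+\bar\rho^8)\Delta^2+nM\delta^2$$
*and*
$$W_2^2(p_{\hat X_M},p_{X_1})\lesssim\min\Big\{\sigma^2E_2+R^2E_1,\ (\sigma^2+R^2)e^{4\rho^2}E_2\Big\}.$$

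Taking equality in (6.1), except at the last step, gives $M\lesssim\eta^{-1}\log(2+\rho)$. The uniform grid of [8] satisfies (6.1) with $\eta=2\bar\rho h/\sigma$, because $\theta'(t)=\sigma/\zeta_t^2\le2/\sigma$. The information term obeys
$$\mathsf I(Y;X_1)\le\tfrac d2\log(1+\rho^2/d)\le\rho^2/2,$$
and it is at most $\log k$ for a mixture of $k$ Gaussians with covariance $\sigma^2I_d$.

Starting at $T_0=0$, the theorem gives the following step counts for every $n$. Each value of $\delta$ is achievable by Proposition 4.2.

| Accuracy | Grid | Order of $M$ | $\delta\sqrt{nM}$ |
|---|---|---|---|
| $\mathrm{TV}\lesssim\varepsilon$ | equality in (6.1) | $(\sqrt d+\mathsf I(Y;X_1))\log(2+\rho)/\varepsilon$ | $\varepsilon$ |
| $W_2\lesssim\sigma\varepsilon$ | equality in (6.1) | $\bar\rho^2(\sqrt d+\bar\rho^2)\log(2+\rho)/\varepsilon^2$ | $\varepsilon^2/\bar\rho^2$ |
| $W_2\lesssim\sigma\varepsilon$ | equal angles | $\bar\rho e^{2\rho^2}(\sqrt d+\bar\rho^4)/\varepsilon$ | $\varepsilon e^{-2\rho^2}/\bar\rho$ |

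The first two step counts are at most polynomial in all parameters. The exponential in the third comes only from the final conversion of Kullback–Leibler divergence to $W_2$.

**Theorem 6.5** (General targets). *Let $\mathbb E|X_1|^2<\infty$, let Assumption 2 hold, and let $T_{\rm end}<1$. Suppose that $s_m=t_m/(1-t_m)$ satisfies $s_{m+1}-s_m\le\eta(s_m+\tau)$ with $\eta\in(0,1]$ and $\tau\ge0$. Then, for every $n\ge1$,*
$$\mathrm{TV}(p_{\hat X_M},p_{X_{T_{\rm end}}})\lesssim\kappa+\eta\big(\mathsf I(X_1;X_{T_{\rm end}})+\tau^2\operatorname{tr}\operatorname{Cov}(X_1)\big)+\delta\sqrt{nM}.$$

For $T_0>0$ one can take $\tau=0$. For $T_0=0$ and $\tau^{-2}=\operatorname{tr}\operatorname{Cov}(X_1)$, the discretization error is of order $\eta(\mathsf I+1)$ with $M\lesssim1+\eta^{-1}\log(1+s_M/\tau)$.

*Remark 6.6 (Scope).* We bound the law of an output particle. Particles that use independent inner samples are i.i.d. with this law. In [8] the Monte Carlo noise is first frozen and the squared distance is then averaged. That implies (1.1) for the law considered here, but we do not treat the frozen flow itself. We also measure $\kappa$ and $\delta$ in Kullback–Leibler divergence, whereas (1.1) uses mean square errors.

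*Remark 6.7 (Inner cost).* For $t<T^*$, the Langevin cost in Proposition 4.2 is exponential in $r^2$. Our theorems show that any exponential cost is confined to the inner samplers. They do not improve the worst-case number of target evaluations. For that problem, a different algorithm [20] uses $O(\bar\rho e^{\rho^2/8})$ evaluations in expectation.

## 7 Lower Bounds

The proof of the next theorem is in Appendix C. The initialization is exact in all three parts.

**Theorem 7.1** (Sharpness).

*(i) Let $X_1=\sigma\Xi$, $\delta=0$ and $n\ge2$. For every grid of $M$ steps from $0$ to $1$,*
$$W_2(p_{\hat X_M},p_{X_1})\ge\frac{\sigma\sqrt d}{5M},\qquad\mathrm{TV}(p_{\hat X_M},p_{X_1})\gtrsim\min\Big\{1,\frac{\sqrt d}M\Big\}.$$

*(ii) Let $X_1=\sigma\Xi$, $d=1$ and $n\ge1$. Take $M\ge5$ equal angle steps from $0$ to $1$, and let $\delta\sqrt{nM}\le1/3$. There are inner samplers satisfying Assumption 2 for which*
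$$\mathrm{TV}(p_{\hat X_M},p_{X_1})\ge\delta\sqrt{nM}/40.$$

*(iii) For each $n\ge2$ there are $c_n>0$ and $M_n$ with the following property. Let $M\ge M_n$, $1\le\mathcal H\le M$ and $s_0>0$, and take $t_m/(1-t_m)=s_0(1+m/M)$. In some dimension there is a finitely supported target with $\mathsf I(X_1;X_{T_{\rm end}})\le\mathcal H$ for which exact inner samples give*
$$\mathrm{TV}(p_{\hat X_M},p_{X_{T_{\rm end}}})\ge c_n\mathcal H/M.$$

Part (i) is the finite-sample form of the familiar loss of variance caused by using a posterior mean; see [6]. Part (iii) matches Theorem 6.5 with $\eta=1/M$ and $\tau=0$. On this grid, the worst-case discretization error is therefore zero for $n=1$ and of exact order $\mathcal H/M$ for each $n\ge2$.

## 8 Conclusions

The flow scheme of [8] converges without an accurate velocity estimate. It suffices that each inner sample has nearly the right law. The discretization error is then controlled uniformly in the sample size, from any starting time and up to time one. We do not know the optimal dependence on $\rho$ in Theorem 6.4(ii), or whether $c_n$ in Theorem 7.1(iii) can be chosen independent of $n$. The stabilized estimator of [8] is not covered by our argument.

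## A Auxiliary Results

Let $H$ be the Huber function: $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. It is even, convex and 1-Lipschitz, and
$$H(t)\le\min\{t^2/2,|t|\},\qquad H(4t)\le16H(t),\qquad H(t)\le2(e^t-1-t).\tag{A.1}$$
The last inequality follows by integrating $\min\{|t|,1\}\le2|e^t-1|$. From $\psi(\lambda)=\lambda^2\int_0^1\frac{t}{1+\lambda t}\,dt$ we obtain, for $\lambda\ge0$,
$$\frac{\lambda^2}{2(1+\lambda)}\le\psi(\lambda)\le\min\Big\{\frac{\lambda^2}2,\frac{\lambda^2}{1+\lambda}\Big\},\qquad\psi(3\lambda)\le9\psi(\lambda).\tag{A.2}$$

**Lemma A.1** (Proximal step and gradient flow). *Let $\Lambda$ be smooth and convex, and fix $x$. Let $J_v$ solve $J_v+v\nabla\Lambda(J_v)=x$, and let $\Phi_v$ solve $\dot\Phi_v=-\nabla\Lambda(\Phi_v)$ with $\Phi_0=x$. Then, for $h>0$,*
$$|\nabla\Lambda(J_h)|^2\ge2|\nabla\Lambda(\Phi_{2h})|^2-|\nabla\Lambda(x)|^2.$$

*Proof.* Put $a(v)=|\nabla\Lambda(J_v)|^2$ and $b(v)=|\nabla\Lambda(\Phi_v)|^2$. We have $\dot J_v=-(I_d+v\nabla^2\Lambda)^{-1}\nabla\Lambda$, evaluated at $J_v$. Differentiation and $\nabla^2\Lambda\succeq0$ show that $a$ and $b$ are nonincreasing. In particular, the flow exists for all $v\ge0$.

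The Moreau envelope $\min_w\{\Lambda(w)+|w-x|^2/(2v)\}$ is attained at $J_v$. It has derivative $-a(v)/2$ in $v$ and tends to $\Lambda(x)$ as $v\downarrow0$. It therefore equals $\Lambda(x)-\frac12\int_0^va$.

Test the minimum with $w=\Phi_v$. Since $\Lambda(\Phi_v)=\Lambda(x)-\int_0^vb$ and $|\Phi_v-x|^2\le v\int_0^vb$, we get $\int_0^va\ge\int_0^vb$. Hence
$$h\,a(0)+h\,a(h)\ge\int_0^{2h}a\ge\int_0^{2h}b\ge2h\,b(2h).\qquad∎$$

The next two lemmas use standard arguments, which we include for completeness.

**Lemma A.2** (Change of reference). *Let $q,f,g$ be probability densities with $f/g$ bounded, and let $\lambda>1$. Then*
$$(1-1/\lambda)\,\mathrm{KL}(q,g)\le\mathrm{KL}(q,f)+\frac1\lambda\log\int(f/g)^\lambda g.$$

*Proof.* We may assume $\mathrm{KL}(q,f)<\infty$, so that $\mathrm{KL}(q,g)<\infty$. Let $f_\lambda$ be the density proportional to $f^\lambda g^{1-\lambda}$, and expand $\mathrm{KL}(q,f_\lambda)\ge0$. ∎

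**Lemma A.3** (Transport for mixtures). *Under Assumption 1, every law $q$ satisfies*
$$W_2(q,p_{X_1})\le\sigma\sqrt{2\,\mathrm{KL}(q,p_{X_1})}+2R\sqrt{\mathrm{TV}(q,p_{X_1})}.$$

*Proof.* Draw $x\sim q$ and then $y\sim p_{Y|X_1=x}$. Let $\nu'$ be the law of $y$, and let $q_y$ be the law of $x$ given $y$. Data processing gives $\mathrm{TV}(\nu',p_Y)\le\mathrm{TV}(q,p_{X_1})$. The chain rule gives
$$\int\mathrm{KL}\big(q_y,\mathcal N(y,\sigma^2I_d)\big)\,\nu'(dy)\le\mathrm{KL}(q,p_{X_1}).$$
By Theorem 2.1(ii) and convexity of $W_2^2$, the distance from $q$ to $\nu'*\mathcal N(0,\sigma^2I_d)$ is at most the first term of the claim. The distance from this convolution to $p_{X_1}$ is at most $W_2(\nu',p_Y)\le2R\sqrt{\mathrm{TV}(\nu',p_Y)}$. ∎

## B Proofs in Section 6

### B.1 Proof of Lemma 6.1

The case $n=1$ is exact, so let $n\ge2$. Write $\mathcal E=\mathcal E(s,h)$, and let $q$ be the density of $p_s\mathsf K_{s,h}$.

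The symbols $\mathbb P$ and $\mathbb E$ refer to $x\sim p_s$ and $\mathbf y=(y_1,\dots,y_n)\sim\pi_x^{\otimes n}$. The symbol $\mathbb E_x$ denotes the expectation over $\mathbf y$ for fixed $x$. The joint density with respect to $dx\otimes\nu^{\otimes n}$ is
$$f(x,\mathbf y)=p_s(x)^{1-n}\prod_{i=1}^n\gamma(x-sy_i).$$
A bar denotes an average over $i$. We use the following functions of $(x,\mathbf y)$:
$$\xi_i=y_i-\mu(x),\qquad z=x-s\mu(x),\qquad\Psi=\operatorname{tr}\psi(hsC),\qquad Q=\frac1n\sum_i|y_i-\bar y|^2,$$
$$g_i=h\langle\xi_i,x-sy_i\rangle-\tfrac12h^2|\xi_i|^2,\qquad\varphi_i=h\langle\xi_i,x-sy_i\rangle+hs\operatorname{tr}C,$$
$$U=\frac{hs}n\sum_{i\ne j}\langle\xi_i,\xi_j\rangle=hs\big((n-1)|\bar\xi|^2-Q\big).\tag{B.1}$$
The quantity $Q$ does not depend on $x$. Also, $x-sy_i=z-s\xi_i$ and $\frac1n\sum_i|\xi_i|^2=Q+|\bar\xi|^2$. It follows that $\mathbb E_x\varphi_i=\mathbb E_xU=0$ and $\mathbb E_xQ\le\operatorname{tr}C$.

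The proof has four steps.

*Step 1. The deterministic step and two moment bounds.* By (3.1), the map $T(x)=x+h\mu(x)$ is the gradient of a smooth strongly convex function. It is thus a diffeomorphism, with $\nabla T=I_d+hsC$. Since $T(x)-(s+h)y_1=(x-sy_1)-h\xi_1$,
$$p_{s+h}(Tx)=p_s(x)\,\mathbb E_xe^{g_1}.\tag{B.2}$$
Put $\chi=g_1+\log\det\nabla T=\varphi_1-\frac12h^2|\xi_1|^2-\Psi$. Then
$$p_{s+h}(Tx)\det\nabla T(x)=p_s(x)\,\mathbb E_xe^\chi,$$
so $\mathbb Ee^\chi=1$. Moreover, $\mathbb E_x\chi\le0$ and $\mathbb E\chi=-\mathcal E$. Using $e^\chi\ge1+\chi$, we obtain
$$\mathrm{TV}(T_\sharp p_s,p_{s+h})=\mathbb E(1-\mathbb E_xe^\chi)_+\le\mathcal E.\tag{B.3}$$

By (A.1), $\mathbb EH(\chi)\le2\mathbb E(e^\chi-1-\chi)=2\mathcal E$. The difference $\varphi_1-\chi$ is nonnegative with mean $\mathcal E$. Since $H$ is convex and 1-Lipschitz,
$$\mathbb EH(\bar\varphi)\le\mathbb EH(\varphi_1)\le3\mathcal E.\tag{B.4}$$

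Next let $a=\|hsC\|_F$. Independence gives $\mathbb E_xU^2=2(1-1/n)a^2$. Every eigenvalue of $hsC$ is at most $a$, so (A.2) gives $\Psi\ge a^2/(2(1+a))\ge\frac14\min\{a^2,a\}$. Therefore
$$\mathbb E_xH(U)\le\min\{a^2,\sqrt2\,a\}\le6\Psi.\tag{B.5}$$

*Step 2. A formula for the output density.* In Steps 2 and 3, the functions above are evaluated at $(w,\mathbf y)$. The output equals $T(w)$ exactly when the input is $w-h\bar\xi$. Expanding the Gaussian densities gives
$$\prod_i\frac{\gamma(w-h\bar\xi-sy_i)}{\gamma(w-sy_i)}=\exp\Big(nh\langle\bar\xi,z-s\bar\xi\rangle-\tfrac n2h^2|\bar\xi|^2\Big)$$
and
$$\frac{p_s(w-h\bar\xi)}{p_s(w)}=\exp\Big(h\langle\bar\xi,z\rangle-\tfrac12h^2|\bar\xi|^2+B\Big),$$
where
$$B=\log\int e^{-hs\langle\bar\xi,\,y-\mu(w)\rangle}\,\pi_w(dy).$$
Jensen's inequality gives $B\ge0$. We also have
$$\bar g=h\langle\bar\xi,z\rangle-(hs+\tfrac12h^2)(Q+|\bar\xi|^2).$$
With $V=-U+\frac12h^2Q$, these identities yield
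$$\log\frac{f(w-h\bar\xi,\mathbf y)}{f(w,\mathbf y)}=h\langle\bar\xi,z\rangle-(nhs+\tfrac12h^2)|\bar\xi|^2-(n-1)B=\bar g+V-(n-1)B.$$
Integration over $\mathbf y$ gives
$$q(Tw)=p_s(w)\,\mathbb E_w\exp\big(\bar g+V-(n-1)B\big).\tag{B.6}$$

*Step 3. The part where $V\le4$.* Let $q_0(Tw)$ be the right side of (B.6) with the indicator of $\{V\le4\}$ inserted. Since $2/n\le1$, independence and Jensen's inequality give
$$\mathbb E_we^{2\bar g}=\big(\mathbb E_we^{2g_1/n}\big)^n\le\big(\mathbb E_we^{g_1}\big)^2.$$
Let $k(t)=e^{2\min\{t,4\}}$. Drop $B$, apply the Cauchy–Schwarz inequality, and use (B.2). This gives
$$q_0(Tw)\le p_{s+h}(Tw)\,\big(\mathbb E_wk(V)\big)^{1/2}.$$
The function $k$ is bounded and Lipschitz, and $k(t)\le1+2t+cH(t)$. Hence $k(V)\le1-2U+cH(U)+ch^2Q$. By $\mathbb E_wU=0$, (B.5) and the boundedness of $k$,
$$q_0(Tw)\le p_{s+h}(Tw)\big(1+c\,b(w)\big),\qquad b=\min\{1,\Psi+h^2\operatorname{tr}C\}.\tag{B.7}$$
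Since $0\le b\le1$, the bound (B.3) implies
$$\int(q_0-p_{s+h})_+\le c\int(b\circ T^{-1})\,p_{s+h}\le c\,(\mathbb Eb+\mathcal E)\lesssim\mathcal E.\tag{B.8}$$

*Step 4. The remaining mass.* The mass of $q-q_0$ is $\mathbb P(V(w,\mathbf y)>4)$, where now $w=T^{-1}(x+h\bar y)$. The point $w$ depends on $\mathbf y$, so (B.5) cannot be applied at $w$. We compare $w$ with a flow that nearly preserves the joint law.

Fix $\mathbf y$. By (3.1) there is a smooth convex $\Lambda$ with $\nabla\Lambda=\mu-\bar y=-\bar\xi$. Then $w+h\nabla\Lambda(w)=x$. Let $\Phi_v$ be the gradient flow map of $\Lambda$. By (B.1), $U$ is a nondecreasing affine function of $|\nabla\Lambda|^2$. Lemma A.1 therefore gives
$$U(w,\mathbf y)\ge2U(\Phi_{2h}x,\mathbf y)-U(x,\mathbf y).$$
Consequently,
$$\{V(w,\mathbf y)>4\}\subset\{h^2Q>2\}\cup\{U(x,\mathbf y)>1\}\cup\{U(\Phi_{2h}x,\mathbf y)<-1\}.\tag{B.9}$$
Markov's inequality and (B.5) give $\mathbb P(h^2Q>2)\le\mathcal E$ and $\mathbb P(|U|>1)\le12\mathcal E$. It remains to bound the third event.

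We have $\nabla_x\log f=-z+ns\bar\xi$ and $\nabla_x\cdot\bar\xi=-s\operatorname{tr}C$. Liouville's formula gives
$$\frac d{dv}\log\big(f(\Phi_vx,\mathbf y)\det\nabla\Phi_v(x)\big)=\mathcal L(\Phi_vx,\mathbf y),$$
where
$$\mathcal L=-\langle\bar\xi,z\rangle+ns|\bar\xi|^2-s\operatorname{tr}C=\frac{U-\bar\varphi}h.$$
Put $A_v=\int_0^v|\mathcal L(\Phi_{v'}x,\mathbf y)|\,dv'$. On $\{A_v\le1\}$ we have $f(x,\mathbf y)\le e\,f(\Phi_vx,\mathbf y)\det\nabla\Phi_v(x)$. Since $\Phi_v$ is injective, a change of variables shows that every measurable $F\ge0$ satisfies
$$\mathbb E\big[F(\Phi_vx,\mathbf y)\mathbf 1_{\{A_v\le1\}}\big]\le e\,\mathbb EF.\tag{B.10}$$

If $A_{2h}>1$, then $\int_0^{2h}|\mathcal L(\Phi_vx,\mathbf y)|\mathbf 1_{\{A_v\le1\}}\,dv=1$. In that case Jensen's inequality gives
$$\frac1{2h}\int_0^{2h}H\big(2h\mathcal L(\Phi_vx,\mathbf y)\big)\mathbf 1_{\{A_v\le1\}}\,dv\ge H(1)=\frac12.$$
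Take expectations and use (B.10), the convexity of $H$, (A.1), (B.4) and (B.5):
$$\mathbb P(A_{2h}>1)\le2e\,\mathbb EH(2U-2\bar\varphi)\le16e\,\big(\mathbb EH(U)+\mathbb EH(\bar\varphi)\big)\lesssim\mathcal E.$$
By (B.10) again, the third event in (B.9) has probability at most $\mathbb P(A_{2h}>1)+e\,\mathbb P(U<-1)\lesssim\mathcal E$.

Thus $\int(q-q_0)\lesssim\mathcal E$. Together with (B.8), this proves the lemma. ∎

### B.2 Proof of Lemma 6.2

Let $b=(s+h)^2-s^2\ge hs$. For the pair of observations $(sY'+\Xi,\sqrt bY'+\Xi')$ with independent noises, a linear combination of the form $(s+h)Y'+\Xi''$ is sufficient. Given the first observation, the best affine estimator of $Y'$ from the second has error $\operatorname{tr}[C(I_d+bC)^{-1}]$. Hence
$$\mathrm{mmse}(s)-\mathrm{mmse}(s+h)\ge\mathbb E_{p_s}\operatorname{tr}\big[bC^2(I_d+bC)^{-1}\big]\ge\mathbb E_{p_s}\operatorname{tr}\big[hsC^2(I_d+hsC)^{-1}\big].$$
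With $D_m=\mathrm{mmse}(s_m)$, the upper bound in (A.2) now gives
$$\mathcal E(s_m,h_m)\le\tfrac12h_m^2D_m+h_ms_m(D_m-D_{m+1}).$$

Put $d_k=D_k-D_{k+1}$ for $k<M-1$, and $d_{M-1}=D_{M-1}$. These numbers are nonnegative, and $D_m=\sum_{k\ge m}d_k$. Also,
$$\sum_{m\le k}h_m^2\le\eta(s_k+\tau)s_{k+1}\le2\eta(s_k+\tau)^2.$$
Therefore
$$\sum_m\mathcal E(s_m,h_m)\le\sum_kd_k\Big(h_ks_k+\tfrac12\sum_{m\le k}h_m^2\Big)\le4\eta\sum_kd_k(s_k^2+\tau^2).$$
We have $\sum_kd_k=D_0\le\operatorname{tr}\operatorname{Cov}(Y')$. By monotonicity, $\mathrm{mmse}(s)\ge\sum_{k:\,s_k\ge s}d_k$. Theorem 2.1(iv) then gives $\sum_kd_ks_k^2\le2\,\mathsf I(Y';s_MY'+\Xi)$. ∎

### B.3 Proof of Lemma 6.3

We may assume $n\ge2$, and we keep the notation of Appendix B.1. Now $Q\le\rho^2$ and $\operatorname{tr}C\le\rho^2$.

*Step 1. Upper bound on $r$.* By (B.1), $V\le(hs+h^2/2)\rho^2\le4$, so $q_0=q$. By (A.2), $\Psi+h^2\operatorname{tr}C\le\epsilon$. Thus (B.7) gives $r\le1+c\epsilon$.

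*Step 2. Lower bound on $r$.* Hoeffding's lemma gives $B\le\frac12h^2\rho^2|\bar\xi|^2$. Since $\mathbb E_w|\bar\xi|^2=\operatorname{tr}C/n$, we get $(n-1)\mathbb E_wB\le h^2\rho^4/2$. Also $\mathbb E_wV\ge0$ and $\mathbb E_w\bar g=-(hs+h^2/2)\operatorname{tr}C$. Jensen's inequality in (B.6) yields
$$q(Tw)\ge p_s(w)\,e^{-hs\operatorname{tr}C-\epsilon}.$$
Let $F(w)=\mathbb E_we^{\varphi_1}\ge1$. By (B.2), $p_{s+h}(Tw)\le p_s(w)e^{-hs\operatorname{tr}C}F(w)$. It follows that
$$r(Tw)\ge e^{-\epsilon}/F(w),\qquad p_{s+h}(Tw)\det\nabla T(w)\le p_s(w)F(w).$$
In particular, $1-r(Tw)\le\epsilon+1-1/F(w)$. Since $F-1=\mathbb E_w[e^{\varphi_1}-1-\varphi_1]$,
$$\int(1-r)_+^2\,p_{s+h}\le2\epsilon^2+2\mathbb E(F-1)^2\le2\epsilon^2+2\mathbb E\big(e^{\varphi_1}-1-\varphi_1\big)^2.$$

Under $\mathbb P$, the vector $x-sy_1$ is standard Gaussian and independent of $y_1$. So $N=\langle y_1,x-sy_1\rangle$ satisfies $\|N\|_{L^k}\le\rho\sqrt k$. Using $\mathbb E_xN=\langle\mu,x\rangle-s\operatorname{tr}C-s|\mu|^2$, we find
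$$\varphi_1/h=N-\mathbb E_xN+s\langle\mu,\xi_1\rangle.$$
Hence $\|\varphi_1\|_{L^k}\le2h\bar\rho^2\sqrt k=2\sqrt{\epsilon k}$, and
$$\|e^{\varphi_1}-1-\varphi_1\|_{L^2}\le\sum_{k\ge2}\frac{(8\epsilon k)^{k/2}}{k!}\lesssim\epsilon.$$

*Step 3. Conclusion.* Steps 1 and 2 give $\int(r-1)^2p_{s+h}\lesssim\epsilon^2$. For $2\le\lambda\le2/\epsilon$, Taylor's formula on $[0,1+c\epsilon]$ gives
$$r^\lambda\le1+\lambda(r-1)+e^{2c}\lambda^2(r-1)^2.$$
Integrate this against $p_{s+h}$. The linear term vanishes. ∎

### B.4 Main results

Compare the scheme with the one that uses exact inner samples and the same initial law. By the chain rule, their path laws have Kullback–Leibler divergence at most $nM\delta^2$. By Pinsker's inequality, passing to exact inner samples and exact initialization therefore costs at most $\delta\sqrt{nM}+\kappa$ in total variation. Markov kernels contract total variation. The remaining error is thus at most the sum of the one-step errors, each started from the exact marginal.

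*Proof of Theorem 6.5.* By Lemma 5.1(i), this sum is $\sum_m\mathrm{TV}(p_{s_m}\mathsf K_{s_m,h_m},p_{s_{m+1}})$ with $\nu=p_{X_1}$. Apply Lemmas 6.1 and 6.2. ∎

*Proof of Theorem 6.4.* We use the variables of Lemma 5.1(ii). By (6.1), $\Delta_m\le(\pi/2+1)\eta\le\pi/4$. Since $(s_m+a_m)\cos\Delta_m=s_{m+1}$, the measure $p_m^*:=p_{s_m+a_m}\mathsf G_m$ is the law of
$$s_{m+1}Y/\sigma+\sqrt{1-v_m}\,\Xi,\qquad v_m=(1-1/n)\sin^2\Delta_m\le\tfrac12.$$
By data processing, every divergence used below between $p_m^*$ and $p_{s_{m+1}}$ is at most the same divergence between $\mathcal N(0,(1-v_m)I_d)$ and $\mathcal N(0,I_d)$.

*Step 1. Total variation.* The Kullback–Leibler divergence between these Gaussians is $\frac d2(-v_m-\log(1-v_m))\le dv_m^2/2$. By Lemma 6.1 and Pinsker's inequality, the error of step $m$ is at most $c\,\mathcal E(s_m,a_m)+\sqrt d\,\Delta_m^2$.

Put $h_m=s_{m+1}-s_m$. Concavity of the cosine gives $h_m\ge\frac12\Delta_m\cos\theta_m$. Since $\tan\Delta_m\le\frac32\Delta_m$, we have $a_m\le3h_m$. Then (A.2) gives $\mathcal E(s_m,a_m)\le9\mathcal E(s_m,h_m)$.

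Moreover, $h_m\le\Delta_m\le\frac\pi2\eta(s_m+1/\bar\rho)$ and $\operatorname{tr}\operatorname{Cov}(Y/\sigma)\le\rho^2$. Lemma 6.2 therefore yields
$$\sum_m\mathcal E(s_m,a_m)\lesssim\eta\,\big(\mathsf I(Y;X_1)+1\big).$$
Finally, $\sum_m\Delta_m^2\lesssim\eta$. This proves (i).

*Step 2. Kullback–Leibler divergence.* Let $q_m$ be the law of $x_m$ in the actual scheme, and put $k_m=\mathrm{KL}(q_m,p_{s_m})$. Let $\tilde p_m=p_{s_m}\mathsf K_{s_m,a_m}\mathsf G_m$. The chain rule and data processing give
$$\mathrm{KL}(q_{m+1},\tilde p_m)\le k_m+n\delta^2.$$
Take $\lambda=1/\Delta_m\ge2$. With $\epsilon=a_m^2\bar\rho^4\le4\Delta_m^2\bar\rho^4$ we have $\epsilon\le1$ and $\lambda\epsilon\le2$. Lemma 6.3 and data processing give
$$\log\int(\tilde p_m/p_m^*)^\lambda\,p_m^*\lesssim\Delta_m^2\bar\rho^8.$$
Put $v'=v_m/(1-v_m)\le\tan^2\Delta_m$. A Gaussian integral, together with $-\log(1-v_m)\le v'$, gives
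$$\log\int\Big(\frac{p_m^*}{p_{s_{m+1}}}\Big)^\lambda p_{s_{m+1}}\le\frac d2\big(-\lambda\log(1-v_m)-\log(1+\lambda v')\big)\le\frac d2\psi(\lambda v')\lesssim d\Delta_m^2.$$
Both density ratios are bounded. Two applications of Lemma A.2 yield
$$(1-\Delta_m)^2k_{m+1}\le k_m+n\delta^2+c\,(d+\bar\rho^8)\Delta_m^3.$$
Since $\Delta_m\le1/2$ and $\sum_m\Delta_m\le\pi/2$, we have $\prod_m(1-\Delta_m)^{-2}\le e^{2\pi}$. Hence $k_M\lesssim E_2$.

*Step 3. Wasserstein distance.* The first bound follows from Lemma A.3. The second follows from Theorem 2.1(i) and (ii). ∎

## C Proofs in Section 7

### C.1 Proof of Theorem 7.1(i)

By (5.2), $x_m\sim\mathcal N(0,(1-e_m)I_d)$, where $e_0=0$ and
$$e_{m+1}=e_m\cos^2\Delta_m+(1-1/n)\sin^2\Delta_m.$$
Thus $e_M=(1-1/n)(1-\prod_m\cos^2\Delta_m)$. We have $\cos^2\Delta_m\le e^{-\Delta_m^2}$ and $\sum_m\Delta_m^2\ge\pi^2/(4M)\ge2/M$. It follows that
$$e_M\ge\tfrac12(1-e^{-2/M})\ge\frac2{5M}.$$
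The Wasserstein distance equals $\sigma\sqrt d\,(1-\sqrt{1-e_M})\ge\sigma\sqrt d\,e_M/2$. By [7, Theorem 1.1], the total variation distance between $\mathcal N(0,(1-e_M)I_d)$ and $\mathcal N(0,I_d)$ is at least $\frac1{100}\min\{1,\sqrt d\,e_M\}$. ∎

### C.2 Proof of Theorem 7.1(ii)

Let $\Delta=\pi/(2M)$, $w_m=x_m/\cos^m\Delta$ and $l_m=\tan\Delta/\cos^m\Delta$. By (5.2), $w_{m+1}=w_m+l_m\bar G_m$. Since $\cos^{2M}\Delta\ge1-M\Delta^2\ge1/2$,
$$\sum_ml_m^2=\cos^{-2M}\Delta-1\le1,\qquad\max_ml_m\le\sqrt2\min_ml_m.$$
Define $\omega\ge1$ by $\omega^2\sum_ml_m^2=n$.

The exact law of an inner sample in the coordinate $G$ is $\mathcal N(0,1)$. We use $\mathcal N(-\delta\sin(\omega w_m),1)$ instead, which satisfies Assumption 2. By the chain rule and Pinsker's inequality, the path law is within $\delta\sqrt{nM}/2\le1/6$ of the unperturbed one in total variation. In the unperturbed scheme, $w_m$ is a centered Gaussian with variance at least $1$. Hence, in the perturbed scheme,
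$$\mathbb E\sin^2(\omega w_m)\ge\tfrac12(1-e^{-2})-\tfrac16\ge\tfrac14.$$

Put $\beta_m=\omega l_m\delta$. Then $\beta_m\le1$ and $\sum_m\beta_m\ge\delta\sqrt{nM/2}$. For $0\le\beta\le1$, Taylor's formula gives $\cos(t-\beta\sin t)\ge\cos t+\frac\beta2\sin^2t$. Therefore
$$\mathbb E\cos(\omega w_{m+1})\ge e^{-\omega^2l_m^2/(2n)}\big(\mathbb E\cos(\omega w_m)+\beta_m/8\big).$$
Iteration yields
$$\mathbb E\cos(\omega w_M)\ge e^{-1/2}\Big(e^{-\omega^2/2}+\tfrac18\delta\sqrt{nM/2}\Big).$$
Under the target, $w_M\sim\mathcal N(0,1+\sum_ml_m^2)$, and the same expectation equals $e^{-(\omega^2+n)/2}\le e^{-1/2}e^{-\omega^2/2}$. The total variation distance is at least half the difference, which is at least $\delta\sqrt{nM}/40$. ∎

### C.3 Proof of Theorem 7.1(iii)

We construct a two-point law on $\mathbb R$ with a rare atom, and show that the scheme leaves regularly spaced gaps in the rare component. A product of copies then gives the result. We choose $L\ge1$ large in terms of $n$, then $A\ge nL$ large in terms of $n$ and $L$, and finally $M_n$ large.

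*Step 1. The one-dimensional example.* Use the variables of Lemma 5.1(i). After rescaling the target, we may assume $s_M=S:=2\sqrt{AM}$ and $s_0=S/2$. The step size is $h=S/(2M)$, so $hs_j\ge A$ for all $j$. For large $M$ we have $h\le1$ and $S\ge4$.

Let $\nu$ put mass $\alpha$ at $1$ and mass $1-\alpha$ at $0$, where $\alpha/(1-\alpha)=e^{-(S+1)^2/2}$. Then $p_{s_j}=P+P_j$ with $P=(1-\alpha)\gamma$ and $P_j=\alpha\gamma(\cdot-s_j)$. The posterior odds are
$$o_j=P_j/P=e^{\ell_j},\qquad\ell_j(x)=s_j(x-b_j),\qquad b_j=\frac{s_j^2+(S+1)^2}{2s_j}.$$
The thresholds $b_j$ decrease in $j$ and are at least $S+1$. The scheme is
$$x_{j+1}=x_j+hN_j/n,\qquad N_j\sim\mathrm{Bin}\Big(n,\frac{o_j(x_j)}{1+o_j(x_j)}\Big).$$

Let $q_j$ be the density of $x_j$. Put $\Gamma=[S+1,\infty)$ and $c_0=\gamma(3)/8$. The Gaussian tail bound gives $p_S(\Gamma)\le\alpha$. We claim that some set $E\subset\Gamma$ satisfies
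$$|q_M(E)-p_S(E)|\ge c_0\alpha.\tag{C.1}$$
If $q_M(\Gamma)\ge2\alpha$, take $E=\Gamma$. In Steps 2–4 we assume $q_M(\Gamma)<2\alpha$.

*Step 2. A density bound.* We show by induction that
$$q_j\le(1+2ne^{-S})^j\,(P+2nP_j)\qquad\text{on }\{\ell_j\le L\}.\tag{C.2}$$
This holds for $j=0$. The sets $\{\ell_j\le L\}$ are left half-lines that decrease in $j$.

Fix $x$ with $\ell_{j+1}(x)\le L$. Put $x^{(k)}=x-kh/n$, $o^{(k)}=o_j(x^{(k)})$ and $o=o^{(0)}\le e^L$. Then
$$q_{j+1}(x)=\sum_{k=0}^n\binom nk\frac{(o^{(k)})^k}{(1+o^{(k)})^n}\,q_j(x^{(k)}).$$
Replace $q_j$ by $P+2nP_j$ in this sum. The term $k=0$ is at most
$$P(x)\frac{1+2no}{1+no}=P(x)+\frac n{1+no}P_j(x).$$
A term with $k\ge1$ is at most $\binom nk(o^{(k)})^{k-1}(1+2no^{(k)})P_j(x^{(k)})$, and $o^{(k)}\le oe^{-A/n}\le1$. The coefficients of the values $P_j(x^{(k)})$, $0\le k\le n$, therefore add up to at most
$$\frac n{1+no}+n+C_noe^{-A/n}=2n-\frac{n^2o}{1+no}+C_noe^{-A/n},$$
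where $C_n$ depends only on $n$. This is at most $2n$ once $C_ne^{-A/n}\le n^2/(1+ne^L)$.

If $x\ge s_{j+1}$, then $P_j(x^{(k)})\le P_{j+1}(x)$. If $x<s_{j+1}\le S$, then with $s'=s_j+kh/n$,
$$P_j(x^{(k)})/P(x)=e^{s'x-s'^2/2-(S+1)^2/2}\le e^{-S}.$$
In both cases the sum is at most $(1+2ne^{-S})(P+2nP_{j+1})(x)$. This proves (C.2). Since $S=2\sqrt{AM}$, the prefactor in (C.2) is at most $2$ for large $M$.

*Step 3. Irregular steps are rare.* Let $J=\{j<M:s_j\ge S-1\}$, so that $1/(2h)\le|J|\le1/h$. Call step $j\in J$ *irregular* in either of two cases:

- $x_j\le b_j$ and $N_j>n/2$;
- $x_j>b_j$ and $N_j<n$.

As $n\ge2$, the first case needs $N_j\ge2$. Given $x_j$, the step is thus irregular with probability at most $n^2o_j^2$ in the first case and $n/o_j$ in the second.

By (C.2), $q_j\le4nP_j(1+1/o_j)$ on $\{\ell_j\le L\}$. The probability of an irregular step with $\ell_j(x_j)\le L$ is therefore at most
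$$\sum_{j\in J}8n^3\int P_j\,e^{-|\ell_j|}\le\sum_{j\in J}\frac{8n^3\alpha}{s_j}\le\frac{8n^3\alpha}A.$$

If $\ell_j(x_j)>L$ for some $j\in J$, then $x_M\in\Gamma$. This event has probability at most $2\alpha$. From the first such index on, each regular step increases $\ell_j(x_j)$ by at least $A$. An irregular step then occurs with conditional probability at most $\sum_{i\ge0}ne^{-L-iA}\le2ne^{-L}$.

Altogether, an irregular step occurs with probability at most $(8n^3/A+4ne^{-L})\alpha$. For large $L$ and $A$ this is at most $c_0\alpha$.

*Step 4. The gaps.* For $j\in J\cup\{M\}$, put $z_j=b_j+S-s_j$. Then $z_j\in[S+1,S+3]$ and $z_j-z_{j+1}\ge h$. Define
$$E=\bigcup_{j\in J}(z_j-h/2,\,z_j]\subset[S+1,S+3].$$
This set has length at least $1/4$, so $p_S(E)\ge\alpha\gamma(3)/4=2c_0\alpha$.

A path without irregular steps ends outside $E$. To see this, let $j_0=\min J$, and note that such a path moves by exactly $h$ per step once $x_j>b_j$ with $j\in J$. There are three cases.

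- If $x_{j_0}>b_{j_0}$, then $x_M>z_{j_0}$.
- If $x_M\le b_M=z_M$, then $x_M$ lies to the left of $E$.
- Otherwise, $x_j\le b_j$ and $x_{j+1}>b_{j+1}$ for some $j\in J$. Then $x_{j+1}\le b_j+h/2$, and so $x_M\in(z_{j+1},z_j-h/2]$.

Hence $q_M(E)\le c_0\alpha$, which proves (C.1).

*Step 5. Products.* Take the target $\nu^{\otimes d}$ with $d=\lfloor\mathcal H/(\alpha S^2)\rfloor$. For large $M$ we have $\alpha S^2\le1$, so $\mathcal H/(2S^2)\le d\alpha\le1/4$. The mutual information is at most the entropy of the target, which is at most
$$d\alpha\big(1+\log(1/\alpha)\big)\le d\alpha S^2\le\mathcal H.$$

The denoising law is a product, so the coordinates of the scheme evolve independently. The probability that no coordinate lies in $E$ is $(1-q_M(E))^d$ for the scheme and $(1-p_S(E))^d$ for the exact marginal. By (C.1) and $p_S(E)\le\alpha$, these two numbers differ by at least
$$d\,c_0\alpha\,(1-2\alpha)^d\ge\frac{c_0\,d\alpha}2\ge\frac{c_0}{16A}\cdot\frac{\mathcal H}M.$$
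The claim follows with $c_n=c_0/(16A)$. ∎
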